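\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\lst}{\tilde F}

\title{Waiting Time Distributions in the M/G/1 Accumulating Priority Queue under Arbitrary Increasing Priority Functions, with an Application to Health Care KPIs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the stationary waiting time distribution of every class in a stable, non-preemptive M/G/1 queue in which each class accumulates priority according to an arbitrary strictly increasing function of time waited. The number of classes is any finite number, service distributions may depend on the class, and two waiting customers may exchange places repeatedly. The solution is a series with nonnegative terms that extends the Pollaczek--Khinchine series. Its truncation error decays at least geometrically, with ratio equal to the occupancy, whatever the priority functions. For the two-class delayed accumulating priority queue with finite second service moments, we give closed forms for both expected waiting times at every delay and every accumulation rate. We also give both Laplace--Stieltjes transforms when the delayed class accumulates at least as fast as the other. Finally, for a low-priority key performance indicator (KPI) that first-come-first-served only just meets, and accumulation rates at most one, we give a criterion for whether zero delay is optimal. It shows that zero delay is not always optimal, contrary to an earlier numerical conclusion.
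\end{abstract}

\section{Introduction}

In an \emph{accumulating priority queue} (APQ), each waiting customer holds a priority that grows at a pace set by its class, and a free server takes the customer whose priority is largest. The rule suits emergency departments, whose \emph{key performance indicators} (KPIs) require a stated fraction of each triage class to be seen within a stated time. Checking such a requirement takes the waiting time distribution of each class.

For linear accumulation, \citet{kleinrock64} found the expected waiting times and \citet{stanford14} found the distributions. \citet{li17} characterized the nonlinear rules that are equivalent to linear ones. \citet{goldberg77} studied earliest-due-date scheduling, and \citet{netterman79} studied expected waiting times under concave priority functions. Distributions for the lowest class were obtained by \citet{kella17} for L\'evy input, and by \citet{sarhangian13} when customers are promoted after a fixed wait.

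The closest work concerns the two-class \emph{delayed APQ}. Here class-1 accumulates at rate one, while class-2 waits for a time $d$ and then accumulates at rate $b\le1$. \citet{mojalal19} derived the class-2 distribution. \citet{bilodeau20} computed both expected waiting times for the M/M/1 queue, and for the M/D/1 queue when $d$ is a multiple of the service time. They left open the treatment of other service distributions and the class-1 distribution.

The linear, due-date and delayed rules share a simplifying property: a customer who has been passed by a later arrival never regains its place. Modest changes destroy it. If $b>1$, so that class-2 patients are hurried along once their delay expires, a class-2 patient can be passed and then pass back. With three classes, rates $b_1>b_2>b_3$, delays $0=d_1<d_2<d_3$, and ties at zero credit settled by class, a class-2 patient can pass a class-3 patient, fall behind, and pass again. The work served before a tagged customer then depends on the order in which the other customers are served. We know of no earlier exact analysis of all classes that allows such reversals in general.

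This paper removes that restriction. Theorem~\ref{thm:main} gives the distribution of every class, for any finite number of classes, general service, and arbitrary strictly increasing priority functions. It covers every multi-class delayed APQ with positive rates, and in particular answers both questions of \citet{bilodeau20}. The formula is a series of iterated integrals, not a closed form, but its truncation error is bounded uniformly over all priority functions. For two classes, Theorem~\ref{thm:two} gives closed forms, including for $b>1$. Theorem~\ref{thm:kpi} applies the expected waiting times to the choice of delay for a KPI.

Section~\ref{sec:notation} describes the model and lists the known results we use. Section~\ref{sec:results} presents the waiting time formulas, Section~\ref{sec:kpi} treats KPIs, and Section~\ref{sec:conclusions} lists open problems. The proofs are in the appendices.

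\section{Notation and preliminaries}\label{sec:notation}

Customers of classes $1,\dots,K$ arrive in independent Poisson streams with rates $\lambda_k>0$. Service times are independent of each other and of the arrivals, and those of class $k$ are distributed as $S_k>0$. Put $\lambda=\sum_k\lambda_k$, $\rho_k=\lambda_k\EE S_k$, and $\rho=\sum_k\rho_k$. We assume throughout that $\rho<1$. Let $J_1,\dots,J_K$ be independent compound Poisson processes, where $J_k$ has rate $\lambda_k$ and jumps distributed as $S_k$. Write $\eta_k(\theta)=\lambda_k(1-\EE e^{-\theta S_k})$.

A class-$k$ customer who has waited a time $z>0$, called its \emph{age}, has priority \emph{level} $f_k(z)$. The only assumption on $f_k:(0,\infty)\to\mathbb R$ is that it is strictly increasing; jumps are allowed. We set $f_k(0)=-\infty$. A single server works without preemption or unforced idling, and always selects the waiting customer of highest level. Ties have probability zero. The age at which class $k$ passes level $u$ is
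\[
a_k(u)=\sup\{z\ge0:f_k(z)\le u\}\in[0,\infty],
\]
so $a_k(f_k(z))=z$. We write $a(u)=(a_1(u),\dots,a_K(u))$ and $\one=(1,\dots,1)$. Minima ($\wedge$) and inequalities between vectors are coordinatewise, and $\ind\{\cdot\}$ is an indicator.

Only the order of levels matters, so a period of constant credit is encoded through its tie-breaking rule. For the delayed APQ with rates $b_k>0$ and delays $d_k\ge0$, take $f_k(z)=b_k(z-d_k)$ for $z>d_k$. For $0<z\le d_k$, take $f_k(z)=z-\max_jd_j$ to break ties by arrival time, or $f_k(z)=z-\sum_{j\le k}d_j$ to break them by class. The \emph{two-class delayed APQ} has $(b_1,d_1)=(1,0)$ and $(b_2,d_2)=(b,d)$. We also allow $b=0$, which is the \emph{non-preemptive priority queue} (NPQ), and $b=\infty$, in which class-2 customers older than $d$ precede all of class-1. Both are encoded by making one of the functions bounded. The choice $f_k(z)=z$ is \emph{first-come-first-served} (FCFS).

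Let $\W_k$ be the stationary class-$k$ waiting time, with distribution function $F_k$ and Laplace--Stieltjes transform (LST) $\lst_k$. By the Mecke formula below, $\W_k$ is distributed as the wait of an extra class-$k$ customer inserted into the stationary queue at time zero. The stationary workload $V$ does not depend on the priority functions, and has the Pollaczek--Khinchine LST
\[
\lst^V(\theta)=\frac{(1-\rho)\theta}{\theta-\sum_k\eta_k(\theta)}.
\]

Number the services of a busy period $0,1,2,\dots$. Let $0=t_0<t_1<\cdots$ be their starting times, and $u_0=-\infty,u_1,\dots$ the levels of the selected customers at those times. The \emph{frontier} is the vector $x(t)$ with coordinates
\begin{equation}\label{eq:frontier}
x_k(t)=\min_{i:\,t_i\le t}\{a_k(u_i)+t-t_i\},
\end{equation}
and $x(t)=0$ while the server is idle. Thus $x_k(t)$ is the greatest age that a waiting class-$k$ customer could have, given the selections made so far. When a class-$k$ customer starts service, $x_k$ equals its waiting time. The frontier is the maximum priority process of \citet{stanford14}, measured in age rather than credit. \citet{boelema23} study its stationary law for two linear classes.

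We use three classical results.

\medskip\noindent\textbf{Conservation law} \citep{kleinrock65}. \emph{If every $\EE S_k^2$ is finite, then $\sum_k\rho_k\EE\W_k=\rho\EE V$, where $\EE V=\sum_k\lambda_k\EE S_k^2/(2(1-\rho))$.}

\medskip\noindent\textbf{Busy period formulas} \citep{kendall57,takacs67}. \emph{Let $J$ be compound Poisson with jump intensity measure $\pi$, total rate $\ell$, and load $\varrho=\int y\,\pi(\dd y)<1$. For $v>0$, the time $B_v=\inf\{t:v+J(t)\le t\}$ has law}
\begin{equation}\label{eq:kendall}
\PP(B_v\in\dd t)=\frac vt\sum_{m\ge0}e^{-\ell t}\frac{t^m}{m!}\,\pi^{*m}(\dd t-v).
\end{equation}
\emph{Its mean is $v/(1-\varrho)$ and its variance is $v\int y^2\pi(\dd y)/(1-\varrho)^3$. For $\alpha>0$, $\EE e^{-\alpha B_v}=e^{-v\zeta}$, where $\zeta>0$ solves $\zeta-\int(1-e^{-\zeta y})\pi(\dd y)=\alpha$.}

\medskip\noindent\textbf{Mecke formula} \citep[Chapter 4]{last17}. \emph{For a Poisson process $\omega$ with intensity measure $m$, and measurable $H\ge0$,}
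\[
\EE\sum_{\substack{y_1,\dots,y_n\in\omega\\ \text{distinct}}}H(y_1,\dots,y_n;\omega\setminus\{y_1,\dots,y_n\})
=\int\EE H(y_1,\dots,y_n;\omega)\,m(\dd y_1)\cdots m(\dd y_n).
\]

\section{Waiting times under arbitrary priority functions}\label{sec:results}

We first solve the general model and bound the truncation error. We then give closed forms for the two-class delayed APQ.

\subsection{Computation of waiting time distributions}\label{sec:general}

The first lemma extends the Poisson property of \citet{stanford14} to arbitrary priority functions. Let $\Hist_n$ record the classes, arrival times and service times of the customers in positions $0,\dots,n$ of a busy period.

\begin{lemma}\label{lem:poisson}
Suppose the busy period has a service numbered $n$. Given $\Hist_n$, the remaining customers, whether waiting or yet to arrive, form independent Poisson processes. The class-$k$ process has rate $\lambda_k$ on $(t_n-x_k(t_n),\infty)$ and independent service times distributed as $S_k$.
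\end{lemma}

A customer may fall behind another customer, but it never falls below a \emph{fixed level} that it has passed. The time needed to clear everyone above a fixed level is therefore unaffected by reversals among them. For $x\le a(u)$ and $\sigma>0$, define
\begin{equation}\label{eq:T}
T(x,\sigma,u)=\inf\{t\ge0:Z(t)\le0\},\qquad Z(t)=\sigma-t+\sum_kJ_k\big((x_k+t-a_k(u))^+\big).
\end{equation}
This is a busy period in which class $k$ is switched on at time $y_k=a_k(u)-x_k$. Its law takes at most $K+1$ applications of \eqref{eq:kendall}.

\begin{lemma}\label{lem:clear}
Let service $n$ have length $\sigma$ and start with frontier $x\le a(u)$. Given $\Hist_n$, the time from $t_n$ to the first completion at which no waiting customer is above level $u$ is distributed as $T=T(x,\sigma,u)$.

Let $0=e_0<\dots<e_m$ list zero and the finite values of $y_k$, and put $e_{m+1}=\infty$. Let $B^{(i)}_v$ have the law \eqref{eq:kendall} for the classes with $y_k\le e_i$. Then, for $e_i<t\le e_{i+1}$,
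\begin{align*}
\PP(e_i<T\le t)&=\int_{(0,\infty)}\PP(B^{(i)}_v\le t-e_i)\,\xi_i(\dd v),\\
\xi_i(\dd v)&=\PP(Z(e_i)\in\dd v)-\int_{(0,e_i]}\PP(Z(e_i)-Z(r)\in\dd v)\,\PP(T\in\dd r).
\end{align*}
\end{lemma}

To assemble these times, we arrange each busy period into a tree. The \emph{parent} of a customer is the most recent earlier customer who started service at a lower level. Levels increase along each branch. The services between a parent and its child take place at higher levels than either, so they affect the child only through one clearing time. The $n$th term below accounts for generation $n$. This construction is modelled on the last-in-first-out interpretation of the Pollaczek--Khinchine series \citep{cooper86}.

\begin{theorem}[M/G/1 Waiting Time Distributions]\label{thm:main}
Let $\rho<1$ and let $f_1,\dots,f_K$ be strictly increasing. Define measures $\nu_{k,n}$ on $[0,\infty)^K$ by $\nu_{k,0}=(1-\rho)\delta_0$ and, for measurable $h\ge0$,
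\begin{equation}\label{eq:rec}
\begin{aligned}
\int h\,\dd\nu_{k,n+1}=\sum_{j=1}^K\lambda_j\int\nu_{j,n}(\dd x)&\int_0^\infty\ind\{f_k(z)>f_j(x_j)\}\\
&\times\EE\Big[h\big((x+T\one)\wedge a(f_k(z))\big)\,\ind\{x_k+T>z\}\Big]\,\dd z,
\end{aligned}
\end{equation}
where $T=T(x,S_j,f_k(z))$, with $S_j$ independent of $J_1,\dots,J_K$.
\begin{enumerate}
\item[(a)] The measure $\nu_k=\sum_{n\ge0}\nu_{k,n}$ is the stationary law of the frontier at class-$k$ service starts. In particular,
\[
F_k(w)=\sum_{n\ge0}\nu_{k,n}\{x_k\le w\}.
\]
This law has mass $1-\rho$ at zero and a density bounded by $\lambda$ on $(0,\infty)$.
\item[(b)] Writing $|\cdot|$ for total mass, for every $N\ge0$,
\[
\sum_k\rho_k\sum_{n>N}|\nu_{k,n}|\le\rho^{N+2},
\]
with equality under FCFS.
\item[(c)] If $\Lambda=\sum_j\lambda_ja_j(f_k(w))$ is finite, then for $n\ge1$,
\[
\nu_{k,n}\{x_k\le w\}\le(1-\rho)\lambda w\,\frac{\Lambda^{n-1}}{(n-1)!}.
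\]
\end{enumerate}
\end{theorem}

Under FCFS, the frontier is $y\one$ for a scalar $y$, and $y+T>z$ holds exactly when $y+S_j>z$. Then \eqref{eq:rec} is convolution with the density $\sum_j\lambda_j\PP(S_j>\cdot)$, which has mass $\rho$. The series becomes the classical geometric expansion of $V$ \citep{benes57}. In the sense of (b), no choice of priority functions makes the series converge more slowly than this. By (c), convergence at a fixed target $w$ is factorial for every delayed APQ with rates in $(0,\infty)$.

\begin{corollary}[M/G/1 Expected Waiting Times]\label{cor:mean}
Suppose also that $\gamma=\max_k\EE S_k^2/\EE S_k$ is finite, and put $m_k^{(N)}=\sum_{n\le N}\int x_k\,\nu_{k,n}(\dd x)$. Then $m_k^{(N)}$ increases to $\EE\W_k$, and
\[
\sum_k\rho_k\big(\EE\W_k-m_k^{(N)}\big)=\rho\EE V-\sum_k\rho_km_k^{(N)}\le\frac{\gamma\,(N+1)\rho^{N+1}}{2(1-\rho)^3}.
\]
\end{corollary}

The middle expression uses only the terms already computed, so it also serves as a stopping rule.

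\subsection{Closed forms for the two-class delayed APQ}\label{sec:two}

Now let $K=2$. In the stationary NPQ, let $A$ be the class-2 coordinate of the frontier. Let $Q$ be the residual service time plus the waiting class-1 work. The marginals of $A$ and $Q$ are the NPQ waiting time laws of class-2 and class-1, respectively. When $b>1$, their joint law is needed as well.

\begin{lemma}\label{lem:npq}
Let $\zeta>0$ solve $\zeta-\eta_1(\zeta)=\alpha$. For $\alpha,\theta>0$, with the case $\theta=\zeta$ understood by continuity,
\begin{equation}\label{eq:joint}
\EE e^{-\alpha A-\theta Q}=\frac{(1-\rho)\theta-(\alpha-\eta_2(\theta))\,\lst^V(\zeta)}{\theta-\eta_1(\theta)-\alpha}.
\end{equation}
For any $b\in[0,\infty]$, the corresponding pair $(A',Q')$ in the delayed APQ has the same law as $(A,Q)$ on $[0,d)\times[0,\infty)$.
\end{lemma}

\begin{theorem}[Two-Class Delayed APQ]\label{thm:two}
Let $d\in[0,\infty)$, and write $c=1/b$ when $b\in[1,\infty]$.
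\begin{enumerate}
\item[(a)] If $\EE S_1^2$ and $\EE S_2^2$ are finite, then
\[
\EE\W_1=\frac{(1-\rho)\EE V}{1-\rho_1}+\rho_2\,\Xi,\qquad \EE\W_2=\frac{\EE V}{1-\rho_1}-\rho_1\,\Xi,
\]
where
\[
\Xi=\begin{cases}\dfrac{b\,\EE(A-d)^+}{1-\rho_1(1-b)},&0\le b\le1,\\[3ex]
\dfrac{\EE\big(A+(1-c)Q-d\big)^+}{1-\rho_2(1-c)},&1\le b\le\infty.\end{cases}
\]
\item[(b)] Let $b\in[1,\infty]$ and $D=(d-A-(1-c)Q)^+$. For $s>0$, let $\theta>0$ solve $\theta-(1-c)\eta_2(\theta)=s$. Then
\begin{align*}
\lst_1(s)&=e^{d\eta_2(\theta)}\lst^V(\theta)-\EE\big[e^{-sQ}(e^{\eta_2(\theta)D}-1)\big],\\
\lst_2(s)&=\frac{(1-\rho)s+\eta_1(s)e^{-sd}\big\{\lst_1(cs)+\EE[e^{-csQ}(e^{sD}-1)]\big\}}{s-\eta_2(s)}.
\end{align*}
\end{enumerate}
\end{theorem}

For $b\le1$, the proof of (a) is the comparison with the NPQ used by \citet{bilodeau20}. We apply it to work rather than to customer counts, which removes their restrictions on the service distribution and on $d$. For $b>1$, reversals make $A+(1-c)Q$ take the place of $A$. Its LST is \eqref{eq:joint} at $\theta=(1-c)\alpha$, so one transform inversion gives the expected waiting times for all $d$.

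\section{Optimal delay level for health care KPIs}\label{sec:kpi}

Fix a target $w>0$ and a compliance probability $p$. \citet{bilodeau20} consider the problem
\begin{equation}\label{eq:kpi}
\text{minimize }\EE\W_1\quad\text{over }d\in[0,\infty],\ b\in[0,1],\quad\text{subject to }F_2(w)\ge p.
\end{equation}
From numerical experiments, they conclude that $d=0$ is optimal whenever FCFS meets the KPI and the NPQ does not. We solve \eqref{eq:kpi} near the boundary at which FCFS ceases to meet the KPI, apart from one borderline case. With $S_1$ independent of $V$, define
\[
\bar v=\EE[V\mid V>0],\qquad \kappa=\EE[V\mid 0<V\le w<V+S_1].
\]
The first is the mean FCFS wait of customers who wait at all. The second is the mean wait of those whom one extra class-1 service would push past the target.

\begin{theorem}[Optimal Delay Near the FCFS Boundary]\label{thm:kpi}
Fix $w$ and two service distributions with finite second moments. Take a point $(\lambda_1,\lambda_2,p)$ at which $\rho<1$, $p=\PP(V\le w)$, and $\kappa\ne\bar v$. At every sufficiently close point with $p<\PP(V\le w)$, problem \eqref{eq:kpi} has a unique solution $(d^*,b^*)$. If $\kappa>\bar v$, then $d^*>0$ and $b^*=1$. If $\kappa<\bar v$, then $d^*=0$ and $b^*<1$.
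\end{theorem}

Consider the M/M/1 queue with service rate one. Here $\bar v=1/(1-\rho)$, and the conditional density defining $\kappa$ is proportional to $e^{\rho v}$ on $(0,w)$. Hence $\kappa=w/(1-e^{-\rho w})-1/\rho$, and
\[
\kappa>\bar v\iff w\rho(1-\rho)>1-e^{-\rho w}.
\]
For $w=4$ and $\rho>1/2$, this reads $(2\rho-1)e^{2\rho}<1$.

The KPI of \citet{bilodeau20} has $w=4$ and $p=0.85$. Its FCFS boundary solves $\rho e^{-4(1-\rho)}=0.15$. The left side increases in $\rho$, is below $0.13$ at $\rho=0.6$, and exceeds $0.1507$ at $\rho=0.639$. Since $0.278\,e^{1.278}<0.998$, we have $\kappa>\bar v$ at the boundary. Just inside it, a positive delay is therefore strictly better than every feasible choice with $d=0$. The margin is small, with $\kappa/\bar v\approx1.003$, and a numerical search could easily miss it. For $p=0.8$, the boundary is near $\rho=0.69$, the inequality reverses, and zero delay is optimal nearby.

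\section{Conclusions}\label{sec:conclusions}

Clearing times for fixed levels remain tractable however often customers exchange places. Chaining them along increasing levels gives all waiting time distributions in the M/G/1 APQ, with truncation bounds that hold for every choice of strictly increasing priority functions.

Several questions remain. The recursion \eqref{eq:rec} acts on measures in $K$ dimensions, and we have not studied the cost of its numerical integration. Closed forms in the presence of reversals are obtained here only for the two-class delayed APQ. Theorem~\ref{thm:kpi} is local, and the solution of \eqref{eq:kpi} away from the FCFS boundary, or with $b>1$ permitted, is open.

\appendix

\section{Proofs from Section~\ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Condition on the customer in position $0$. Fix candidates for positions $1,\dots,n$, with given classes, arrival times and service times. If they are served in this order, the times $t_i$ and levels $u_i$ are determined by the candidates alone.

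Add the candidates to a Poisson configuration $\omega$ of arrivals on $(0,\infty)$. A class-$k$ point of $\omega$ at time $r$ outranks the $i$th candidate at time $t_i$ if $r<t_i-a_k(u_i)$. It is absent or of lower level if $r>t_i-a_k(u_i)$. Outside a null set, the candidates therefore occupy positions $1,\dots,n$ exactly when two conditions hold. They would do so in the absence of $\omega$, and for each $k$ there is no class-$k$ point of $\omega$ before
\[
\max_{0\le i\le n}\{t_i-a_k(u_i)\}=t_n-x_k(t_n).
\]
This event is independent of the restriction of $\omega$ to the complementary intervals. Integrating over the candidates with the Mecke formula proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
Shift time so that $t_n=0$. Among the remaining class-$k$ customers, those whose priority function has passed level $u$ by time $t$ arrived in $(-x_k,t-a_k(u))$. By Lemma~\ref{lem:poisson}, their work is a copy of $J_k((x_k+t-a_k(u))^+)$. The endpoint is immaterial: completion times are sums of service times, so almost surely no arrival falls at $t-a_k(u)$ for such a $t$.

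This set of customers grows with $t$. Until the completion in question, the server works only on the initial service and on members of this set. That completion is the first time this work is exhausted, which is \eqref{eq:T}.

The process $Z$ has independent increments and no downward jumps, so $Z(T)=0$. By the strong Markov property at $T$, the restriction of $\xi_i$ to $(0,\infty)$ is the law of $Z(e_i)$ on $\{T>e_i\}$. On $(e_i,e_{i+1}]$, exactly the classes with $y_k\le e_i$ contribute jumps. The Markov property at $e_i$ gives the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Busy periods begin at rate $\lambda(1-\rho)$. For a nonnegative quantity $Y_p$ attached to each customer $p$, write
\[
\langle Y\rangle=\lambda(1-\rho)\,\EE\sum_{p\text{ in one busy period}}Y_p
\]
for its long-run total per unit time. Give the first customer of a busy period generation $0$, and give every other customer a generation one greater than that of its parent. Write $\langle Y\rangle_n$ for the sum restricted to generation $n$. A customer's own service time plays no part in its selection. Thus, given its class $j$, generation and starting frontier, that service time is distributed as $S_j$.

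\emph{The children of one customer.} Fix a position in the busy period, call its occupant $p$, and condition on the history through that position. Shift time so that $p$ starts at $0$, with frontier $x$, level $u_p$, and service time $\sigma$. By \eqref{eq:frontier}, $x\le a(u_p)$. Let $\omega$ be the Poisson configuration of remaining customers. It determines the later completion times $\sigma=\tau_1<\dots<\tau_m$ of this busy period. Let $L_i$ be the highest level waiting at $\tau_i$, with $L_m=-\infty$. The clearing time for level $u$ is
\[
\tau(u)=\min\{\tau_i:L_i\le u\}.
\]

Add to $\omega$ a class-$k$ customer arriving at time $r>-x_k$. It changes nothing until it is selected. Apart from finitely many values of $r$, it is a child of $p$ starting at $\tau_i$ if and only if $z=\tau_i-r$ is positive and
\begin{equation}\label{eq:child}
\max\{u_p,L_i\}<f_k(z)<\min\{L_1,\dots,L_{i-1}\}.
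\end{equation}
Necessity follows from the selection rule and the definition of a parent. The finitely many exceptions are ties between $f_k(z)$ and another level; by the Mecke formula, such ties have probability zero. For sufficiency, the added customer's level at each earlier $\tau_l$ was below $f_k(z)<L_l$, so it was not selected then. It is selected at $\tau_i$, and $p$ is the most recent customer with a lower starting level. This is the only use of monotonicity in this step, and no comparison between the growth of different $f_k$ is needed.

Up to the same exceptions, \eqref{eq:child} says that $f_k(z)>u_p$ and $\tau(f_k(z))=\tau_i$. For $l<i$, we have $a(L_l)\ge a(f_k(z))$. The intermediate services therefore drop out of the minimum in \eqref{eq:frontier}, and the child starts with frontier
\[
(x+\tau_i\one)\wedge a(f_k(z)).
\]

Now apply the Mecke formula. For each $i$, substitute $z=\tau_i-r$, so that $r>-x_k$ becomes $x_k+\tau_i>z$, and then sum over $i$. The conditional expectation of the sum of $h$ over the starting frontiers of the class-$k$ children of $p$ is
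\[
\lambda_k\int_0^\infty\ind\{f_k(z)>u_p\}\,\EE\Big[h\big((x+\tau\one)\wedge a(f_k(z))\big)\ind\{x_k+\tau>z\}\Big]\,\dd z,\qquad \tau=\tau(f_k(z)).
\]
By Lemma~\ref{lem:clear}, for each $z$ in the integral, $\tau$ may be replaced by $T(x,\sigma,f_k(z))$.

\emph{Part (a).} We claim that
\begin{equation}\label{eq:gen}
\big\langle\ind\{\text{class }k\}\,h(\text{starting frontier})\big\rangle_n=\lambda_k\int h\,\dd\nu_{k,n}.
\end{equation}
For $n=0$, class-$k$ customers find an empty system at rate $\lambda_k(1-\rho)$ and start with frontier $0$. For the induction step, sum the preceding formula over all parents of generation $n$. A class-$j$ parent has $u_p=f_j(x_j)$ and $\sigma$ distributed as $S_j$. The result is $\lambda_k$ times the right side of \eqref{eq:rec}.

Every customer has a finite generation, so summing \eqref{eq:gen} over $n$ identifies $\nu_k$. The $k$th coordinate of the starting frontier is the waiting time. In \eqref{eq:rec}, this coordinate equals $z$. Its density is thus at most $\sum_j\lambda_j|\nu_j|=\lambda$.

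\emph{Part (b).} Let $S_p$ be the service time of $p$ and put $T_p=\tau(u_p)$. The descendants of $p$ are exactly the customers served after $p$ and before the next start at a lower level or the end of the busy period. Thus $T_p$ is the total service time of $p$ and its descendants.

Since $x\le a(u_p)$, we have $(x_k+t-a_k(u_p))^+\le t$. By Lemma~\ref{lem:clear}, $T_p$ is conditionally dominated by an ordinary busy period started by $S_p$. Writing $\Hist$ for the history through $p$, we obtain $\EE[T_p\mid\Hist]\le S_p/(1-\rho)$, or equivalently
\begin{equation}\label{eq:contract}
\EE[T_p-S_p\mid\Hist]\le\rho\,\EE[T_p\mid\Hist].
\end{equation}
Let $U_n=\langle T_p\rangle_n$, the fraction of time spent serving generations $n$ and higher. Then $U_0=\rho$, and $U_{n+1}=\langle T_p-S_p\rangle_n\le\rho U_n$. Hence $U_n\le\rho^{n+1}$. By \eqref{eq:gen},
\[
U_{N+1}=\sum_k\rho_k\sum_{n>N}|\nu_{k,n}|,
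\]
which proves the bound. Under FCFS, $|\nu_{k,n}|=(1-\rho)\rho^n$, as noted after the theorem, and equality holds.

\emph{Part (c).} Put $\Lambda(u)=\sum_j\lambda_ja_j(u)$ and $\Theta_n(u)=\sum_j\lambda_j\nu_{j,n}\{f_j(x_j)\le u\}$, for $u\le f_k(w)$. The measure $\dd\Lambda$ is the sum of the images of $\lambda_j\,\dd z$ under $f_j$. It has no atoms, because each $f_j$ is strictly increasing. By \eqref{eq:rec}, the $j$th marginal of $\nu_{j,n+1}$ has density at most $\Theta_n(f_j(z))$. Consequently,
\[
\Theta_0=\lambda(1-\rho),\qquad\Theta_{n+1}(u)\le\int_{-\infty}^u\Theta_n\,\dd\Lambda.
\]
Induction gives $\Theta_n(u)\le\lambda(1-\rho)\Lambda(u)^n/n!$. Integrating the density bound over $0<z\le w$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Convergence follows from Theorem~\ref{thm:main}(a) and monotone convergence. The equality is the conservation law.

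For the bound, use the busy period comparison again, together with $\sum_k\lambda_k\EE S_k^2\le\rho\gamma$:
\[
\EE[T_p^2\mid\Hist]\le\frac{S_p^2}{(1-\rho)^2}+\frac{\rho\gamma S_p}{(1-\rho)^3}.
\]
Since $\langle S_p^2\rangle_n\le\gamma\langle S_p\rangle_n$ and $\langle S_p\rangle_n\le U_n\le\rho^{n+1}$, this yields $\langle T_p^2\rangle_n\le\gamma\rho^{n+1}/(1-\rho)^3$.

Let $t_p$ be the starting time of $p$, measured from the beginning of its busy period, and define
\[
M_n=\langle t_pT_p\rangle_n,\qquad R_n=\Big\langle\int_{t_p+S_p}^{t_p+T_p}t\,\dd t\Big\rangle_n.
\]
The integral is at most $t_p(T_p-S_p)+T_p^2/2$. Thus \eqref{eq:contract} gives
\[
R_n\le\rho M_n+\frac{\gamma\rho^{n+1}}{2(1-\rho)^3}.
\]
The intervals $[t_q,t_q+T_q)$ of the children $q$ of $p$ partition $[t_p+S_p,t_p+T_p)$, so $M_{n+1}\le R_n$. As $M_0=0$, induction gives $R_N\le\gamma(N+1)\rho^{N+1}/(2(1-\rho)^3)$.

Finally, a customer $q$ waits at most $t_q$. By \eqref{eq:gen}, the error to be bounded is therefore at most $\sum_{n>N}\langle S_qt_q\rangle_n\le R_N$.
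\end{proof}

\section{Proofs from Section~\ref{sec:two}}

Stationary expectations are time averages over a regeneration cycle, and the interval occupied by service $n$ is determined by $\Hist_n$. Hence Lemma~\ref{lem:poisson} also applies at time zero of the stationary queue, with the intervals $(-x_k(0),\infty)$. We need one further fact, a level-crossing identity in the manner of \citet{brill77}.

\begin{lemma}\label{lem:cross}
For any strictly increasing priority functions, $\W_k$ is distributed as the stationary frontier coordinate $x_k(0)$. Consequently, for $s>0$,
\[
\lst_k(s)=1-\rho+\sum_j\frac{\eta_j(s)}s\int e^{-sx_k}\,\nu_j(\dd x).
\]
\end{lemma}

\begin{proof}
Insert a class-$k$ customer at time $-w$. By the comparison in the proof of Lemma~\ref{lem:poisson}, it is still waiting at time zero if $w<x_k(0)$, and has been selected if $w>x_k(0)$. This proves equality in law.

For the transform, the frontier is zero during a fraction $1-\rho$ of the time. Class-$j$ services start at rate $\lambda_j$, with frontier law $\nu_j$. During such a service, $x_k$ grows at unit rate for an independent time $S_j$. It remains to note that $\lambda_j\EE\int_0^{S_j}e^{-st}\,\dd t=\eta_j(s)/s$.
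\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:npq}]
Up to age $d$, a class-2 customer is behind all the work it found and all later class-1 arrivals. The order in which that work is served is irrelevant. Thus $\W_2$ has the NPQ law on $[0,d)$ for every $b$; for $b\le1$, this is Corollary~3.1 of \citet{mojalal19}.

Call a service start a \emph{reset} if it begins a busy period or belongs to class-2. Other starts cannot lower $x_2$ below $d$. So, when the server is busy and $x_2<d$, the coordinate $x_2$ equals its value at the last reset plus the elapsed time.

At a reset with $x_2<d$, we have $x_1=0$. Class-1 then has strict priority until $x_2$ reaches $d$. During this time, $Q'$ evolves as $Z_j(t)=S_j+J_1(t)-t$, where $j$ is the class served at the reset. The next reset or idle period comes when $Z_j$ first hits zero, at a time we denote by $B_j$. Hence, for $h\ge0$ vanishing outside $[0,d)\times[0,\infty)$,
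\begin{equation}\label{eq:reset}
\begin{aligned}
\EE h(A',Q')={}&(1-\rho)h(0,0)+\lambda_1(1-\rho)\EE\int_0^{B_1}h(t,Z_1(t))\,\dd t\\
&+\lambda_2\EE\int_0^{B_2}h(\W_2+t,Z_2(t))\,\dd t,
\end{aligned}
\end{equation}
where $\W_2$ is independent of $Z_2$. The right side does not depend on $b$, which proves the second claim.

In the NPQ, \eqref{eq:reset} holds for all $h\ge0$. There $\W_2$ is a class-1 busy period started by $V$, so its LST at $\alpha$ is $\lst^V(\zeta)$. Dynkin's formula gives
\[
\EE\int_0^{B_j}e^{-\alpha t-\theta Z_j(t)}\,\dd t
=\frac{\EE e^{-\zeta S_j}-\EE e^{-\theta S_j}}{\theta-\eta_1(\theta)-\alpha}
=\frac{\eta_j(\theta)-\eta_j(\zeta)}{\lambda_j(\theta-\eta_1(\theta)-\alpha)}.
\]
Substituting in \eqref{eq:reset} and using $\alpha+\eta_1(\zeta)=\zeta$, we find
\[
\EE e^{-\alpha A-\theta Q}=\frac{(1-\rho)(\theta-\zeta)+\lst^V(\zeta)(\eta_2(\theta)-\eta_2(\zeta))}{\theta-\eta_1(\theta)-\alpha}.
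\]
The identity $(1-\rho)\zeta=\lst^V(\zeta)(\alpha-\eta_2(\zeta))$ turns this into \eqref{eq:joint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We begin with (b), using a first-passage martingale as in \citet{kella17}. Insert a class-1 customer at time zero. Given $(A',Q')$, the class-2 customers not yet selected form a Poisson process on $(-A',\infty)$. Represent their work by $J_2$. Since $V=Q'+J_2(A')$,
\begin{equation}\label{eq:work}
\lst^V(\theta)=\EE e^{-\theta Q'-\eta_2(\theta)A'}.
\end{equation}

A class-2 customer arriving at $r$ is ahead of the inserted customer at time $t$ when $t-r>d+ct$. Because $c\le1$, it then stays ahead. Therefore
\[
\W_1=\inf\{t\ge0:Q'+J_2(G(t))\le t\},\qquad G(t)=(A'+(1-c)t-d)^+.
\]
Given $(A',Q')$, the process $\exp\{-\theta J_2(G(t))+\eta_2(\theta)G(t)\}$ is a martingale with mean one. Up to time $\W_1$, it is bounded by $e^{\theta Q'+\eta_2(\theta)A'}$, since $J_2(G(t))\ge t-Q'$ and $\eta_2(\theta)\le\theta$. Optional stopping gives
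\begin{equation}\label{eq:wald}
\EE\big[e^{-\theta\W_1+\eta_2(\theta)G(\W_1)}\mid A',Q'\big]=e^{-\theta Q'}.
\end{equation}

Put $D'=(d-A'-(1-c)Q')^+$. If $D'>0$, then $G(Q')=0$ and $\W_1=Q'$. In every case, $\W_1\ge Q'$. It follows that
\[
(d-A'-(1-c)\W_1)^+=D',\qquad G(\W_1)=A'+(1-c)\W_1-d+D'.
\]
Multiply \eqref{eq:wald} by $e^{-\eta_2(\theta)A'}$, take expectations, and use \eqref{eq:work}:
\[
\EE e^{-s\W_1+\eta_2(\theta)D'}=e^{d\eta_2(\theta)}\lst^V(\theta).
\]
The left side equals $\lst_1(s)+\EE[e^{-sQ'}(e^{\eta_2(\theta)D'}-1)]$. The last integrand vanishes unless $A'<d$, so Lemma~\ref{lem:npq} allows us to drop the primes. This is the formula for $\lst_1$.

Next, we find $x_2$ when the inserted customer starts service. A service starting at $t\in(0,\W_1)$ has level above $f_1(t)$. It contributes to the minimum \eqref{eq:frontier} a term of at least $d+ct+(\W_1-t)\ge d+c\W_1$. Hence
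\[
x_2=\min\{A'+\W_1,\ d+c\W_1\}=d+c\W_1-D'.
\]
Using again that $\W_1=Q'$ on $\{D'>0\}$,
\[
\int e^{-sx_2}\,\nu_1(\dd x)=e^{-sd}\big\{\lst_1(cs)+\EE[e^{-csQ}(e^{sD}-1)]\big\}.
\]
Also $\int e^{-sx_2}\,\nu_2(\dd x)=\lst_2(s)$. Substituting both in Lemma~\ref{lem:cross} and solving for $\lst_2(s)$ proves (b).

For (a), the NPQ expected waiting times are $\EE A=\EE V/(1-\rho_1)$ and $\EE Q=\EE V-\rho_2\EE A=(1-\rho)\EE V/(1-\rho_1)$, by the busy period mean and \eqref{eq:work}. By the conservation law, it suffices to establish either one of the two stated formulas.

Let $b\ge1$ and $Y=A+(1-c)Q$. Differentiating the formula for $\lst_1$ at $\theta=0$ gives
\[
(1-\rho_2(1-c))\EE\W_1=\EE V-\rho_2(d-\EE D)=\EE V-\rho_2\EE\min\{Y,d\}.
\]
Since $\EE V=(1-\rho_2(1-c))\EE Q+\rho_2\EE Y$, we obtain $\EE\W_1=\EE Q+\rho_2\Xi$.

Let $b\le1$, and insert a class-2 customer at time zero. At time $t$, it is behind the work it found and the class-1 arrivals before $t-b(t-d)^+$, which is nondecreasing in $t$. Overtakers thus appear at rate $\lambda_1$ until time $d$, and at rate $\lambda_1(1-b)$ afterwards. Let $R$ be the work ahead of it at time $d$, with $R=0$ if it has already started. Neither $R$ nor $\min\{\W_2,d\}$ depends on $b$. The busy period mean gives
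\[
\EE(\W_2-d)^+=\frac{\EE R}{1-\rho_1(1-b)},\qquad\EE(A-d)^+=\frac{\EE R}{1-\rho_1}.
\]
Subtracting yields $\EE\W_2=\EE A-\rho_1\Xi$.
\end{proof}

\section{Proof from Section~\ref{sec:kpi}}

\begin{proof}[Proof of Theorem~\ref{thm:kpi}]
Put $\beta=1-b$, $C(d,\beta)=\PP(\W_2>w)$, and $M(d,\beta)=\EE\W_2$. By the conservation law, the task is to maximize $M$ subject to $C\le1-p$.

As in the preceding proof, $\W_2$ is the time needed to clear $V$ and the work of overtakers. These appear at rate $\lambda_1q(t)$, where $q(t)=\beta+(1-\beta)\ind\{t<d\}$. Coupling these Poisson processes shows that $C$ is continuous and nondecreasing in each argument. Also $C(0,0)=\PP(V>w)$.

Define $\Delta(t)=\PP(t<V\le w<V+S_1)$. The geometric expansion of $V$ shows that its density is positive on $(0,\infty)$, and it is at most $\lambda$ by Theorem~\ref{thm:main}. Thus $\Delta(0)>0$, $\Delta$ is Lipschitz, and $\int_0^w\Delta(t)\,\dd t=\kappa\Delta(0)$.

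Take $(d,\beta)$ and $(d',\beta')$ in $[0,\varepsilon]^2$, with $\varepsilon<w$, and put $\delta=|d'-d|+|\beta'-\beta|$. Construct their overtakers from a common Poisson process of rate $\lambda_1\min\{q,q'\}$ and independent extra points. On $[0,w]$, the expected numbers of common and extra points are $O(\varepsilon)$ and $O(\delta)$, respectively. The two events $\{\W_2>w\}$ can differ only when an extra point occurs. The probability of an extra point together with any second point is $O(\varepsilon\delta)$. A lone overtaker at time $t$ pushes the wait past $w$ with probability $\Delta(t)$. Therefore
\begin{equation}\label{eq:C}
\begin{aligned}
C(d',\beta')-C(d,\beta)&=\lambda_1\int_0^w(q'(t)-q(t))\Delta(t)\,\dd t+O(\varepsilon\delta)\\
&=\lambda_1\Delta(0)\big[(d'-d)+\kappa(\beta'-\beta)\big]+O(\varepsilon\delta).
\end{aligned}
\end{equation}

Theorem~\ref{thm:two}(a) gives
\[
\partial_dM=\frac{\rho_1(1-\beta)}{1-\rho_1\beta}\PP(A>d),\qquad
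\partial_\beta M=\frac{\rho_1(1-\rho_1)}{(1-\rho_1\beta)^2}\EE(A-d)^+.
\]
On $[0,\varepsilon]^2$, these are $\rho_1\rho+O(\varepsilon)$ and $\rho_1\EE V+O(\varepsilon)$. Since $\EE V=\rho\bar v$,
\begin{equation}\label{eq:M}
M(d',\beta')-M(d,\beta)=\rho_1\rho\big[(d'-d)+\bar v(\beta'-\beta)\big]+O(\varepsilon\delta).
\end{equation}
The law of $V$ is continuous in total variation in the arrival rates, by its geometric expansion. So $\Delta(0)$, $\kappa$ and $\bar v$ are continuous in those rates, and all the error bounds are locally uniform.

Fix $m$ strictly between $\kappa$ and $\bar v$, and take $\varepsilon$ small. By \eqref{eq:C}, both $C(\varepsilon,0)$ and $C(0,\varepsilon)$ exceed $C(0,0)$ by a positive amount, locally uniformly in the rates. By monotonicity, once $\PP(V\le w)-p$ is small enough, the feasible set is a compact subset of $[0,\varepsilon]^2$. A maximizer therefore exists.

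Suppose $\kappa>\bar v$ and $(d,\beta)$ is feasible with $\beta>0$. Replace it by $(d+m\beta,0)$. Apply \eqref{eq:C} and \eqref{eq:M} with $\varepsilon$ enlarged by a fixed factor. The changes in $C$ and $M$ are, respectively,
\[
\lambda_1\Delta(0)\beta\,(m-\kappa+O(\varepsilon))<0,\qquad \rho_1\rho\,\beta\,(m-\bar v+O(\varepsilon))>0.
\]
Hence every maximizer has $\beta=0$. If $\kappa<\bar v$, the same argument applied to the move from $(d,\beta)$ to $(0,\beta+d/m)$ shows that every maximizer has $d=0$.

On either axis, $M$ is strictly increasing. The feasible part of that axis is an interval of positive length, because $p<\PP(V\le w)$. Its right endpoint is the unique solution.
\end{proof}

\end{document}
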